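\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\apx}{\mathrm{apx}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VCG}{\mathrm{VCG}}
\newcommand{\FP}{\mathrm{FP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\setlist[enumerate]{label=\normalfont(\alph*)}

\begin{document}
\title{Posted Pricing and Revenue in Large Multi-Item Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a buyer's values for different items are correlated, item prices can earn an arbitrarily small fraction of the optimal revenue. We ask whether this remains true in a large market, where the items and the distribution are fixed and the number of i.i.d.\ buyers grows. We assume the multivariate extreme value condition, with all extreme value indices below one.
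If the heaviest marginal has Fr\'echet type of parameter $\alpha$, we show that every Bayesian incentive compatible, individually rational mechanism with non-negative payments collects a $1-1/\alpha$ share of the welfare it generates, up to a vanishing fraction of the optimal welfare. This holds for general combinatorial valuations, and it makes the VCG mechanism asymptotically revenue optimal.
For additive buyers and any number of items, fixed item prices earn in the limit at least $0.712$ of the optimal revenue, matching the tight single-item constant of Correa, Livanos, Pizarro and Verdugo. No constant guarantee holds if the condition is imposed only on the marginals.
Finally, we study the factor by which a market of additive buyers must grow for dynamic item prices to beat the optimal revenue. In the Fr\'echet case it equals the single-item factor. With lighter tails correlation can increase it, and the worst case is exactly $e^{1+\gamma^\star}\approx 4.841$, where $\gamma^\star$ is Euler's constant.
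\end{abstract}

\section{Introduction}

How much revenue a seller loses by posting prices is a basic question in mechanism design. For one item, Correa, Livanos, Pizarro and Verdugo \cite{CLPV} study it in a \emph{large market}: the distribution of values is fixed and satisfies the extreme value condition, and the number $n$ of i.i.d.\ buyers grows. They show that a fixed price obtains $0.712$ of the optimal welfare, and that dynamic prices match the optimal welfare once the market is enlarged by a constant factor. They obtain revenue guarantees by proving that, under smoothness assumptions, Myerson's virtual values \cite{Mye} inherit the extreme value condition.

This route to revenue is not available for different items with correlated values, and the worst case is also much worse. Briest et al.\ \cite{BCKW} for unit-demand buyers, and Hart and Nisan \cite{HN} for additive buyers, show that item prices guarantee no fraction of the optimal revenue from one buyer. The same then holds for every fixed $n$, since item prices earn at most $n$ times as much from $n$ buyers as from one.

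In this work, we ask whether the large market assumption removes this impossibility. If the best buyers have nearly equal values, competition gives the seller almost all the welfare. With heavy tails, however, the winners of an efficient auction keep a constant fraction of the welfare at every market size. The question is whether bundles and lotteries can take this fraction from them.

\subsection{Our Results and Contribution}

Our assumption is the \emph{multivariate} extreme value condition: the vector of coordinatewise maxima has a limit law after normalization. The extreme value index of the heaviest marginal is denoted by $\gamma$, and we assume $\gamma<1$ throughout. The benchmark is the best randomized Bayesian incentive compatible mechanism. Our guarantees are limits for a fixed distribution and a fixed set of items, and we give no rate of convergence. Table~\ref{tab} collects the main ones.

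\paragraph{Revenue and Welfare.} Suppose that $\gamma=1/\alpha>0$, which is the Fr\'echet case. Theorem~\ref{thm:share} states that the revenue of every mechanism is $1-1/\alpha$ times its welfare, up to a vanishing fraction of the optimal welfare. Valuations may be combinatorial, and no density or regularity is required. Thus the Vickrey--Clarke--Groves (VCG) mechanism is asymptotically revenue optimal, it beats the optimal revenue with $\varepsilon n$ additional buyers, and every welfare guarantee becomes a revenue guarantee with the same constant.

\paragraph{Fixed Price Approximation Guarantees.} For additive buyers, fixed item prices earn at least $0.712$ of the optimal revenue for any number of items, and this constant is the tight one for a single item. For unit-demand buyers whose distribution has a density, they earn at least $1-1/e$ (Theorem~\ref{thm:fixed}). The joint condition matters. If only the marginals satisfy the extreme value condition, the seller may be able to extract almost all the welfare, and the tight additive guarantee drops by a factor $1-1/\alpha$ (Theorem~\ref{thm:marginal}).

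\paragraph{Competition Complexity.} For additive buyers, we ask by what factor the market must grow for dynamic item prices to earn the optimal revenue of the original market. In the Fr\'echet case, the answer is the constant $C_\gamma=(1-\gamma)\Gamma(1-\gamma)^{1/\gamma}$ found in \cite{CLPV} for the welfare of one item. For $\gamma\le0$, the answer lies between $C_\gamma$ and $\overline C_\gamma=(1-\gamma)^{-1/\gamma}C_\gamma$, and both bounds are tight (Theorems~\ref{thm:cc} and~\ref{thm:cctight}). So heavy tails protect the buyers' surplus from mechanisms that exploit correlation, while light tails need not. The worst factor is $e^{1+\gamma^\star}\approx4.841$, where $\gamma^\star\approx0.577$ is Euler's constant, and three items suffice to approach it.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Fr\'echet & Gumbel or reversed Weibull\\
 & $\gamma=1/\alpha\in(0,1)$ & $\gamma\le0$\\ \hline\hline
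Optimal revenue / optimal welfare & $1-1/\alpha$ & $1$ (additive or unit-demand)\\ \hline
Fixed prices, additive & $\ge0.712$ & $1$\\ \hline
Fixed prices, unit-demand & $\ge1-1/e$ (with a density) & $1$\\ \hline
Competition complexity, additive & $C_\gamma<1.782$ & from $C_\gamma$ to $\overline C_\gamma<4.842$\\ \hline
\end{tabular}
\caption{Limits under the multivariate extreme value condition, by type of the heaviest marginal. In the last three rows the benchmark is the optimal revenue.}\label{tab}
\end{table}

\subsection{Related Work}

Kennedy and Kertz \cite{KK} analyzed optimal stopping under the extreme value condition, and Blumrosen and Holenstein \cite{BH} computed the asymptotic revenue of posted prices under von Mises conditions. Correa et al.\ \cite{CLPV} and Kong and Murthy \cite{KM} treat identical units, with fixed and dynamic policies respectively. Jin and Li \cite{JL} study anonymous pricing for non-identical buyers under a different notion of large market. In all these works a buyer's type is one number.

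For additive buyers with independent regular items, Beyhaghi and Weinberg \cite{BW} show that VCG beats the optimal revenue with $O(\sqrt{nm})$ additional buyers when there are $m\le n$ items; this is tight by Derakhshan et al.\ \cite{DRWX}. See also Feldman et al.\ \cite{FFR}. Other results use the welfare as an upper bound on the revenue. Cai and Huang \cite{CH} show in this way that separate auctions are nearly optimal for many buyers with monotone hazard rates. Closest to our work, Beyhaghi et al.\ \cite{BCFLW} allow arbitrary correlation among strongly regular items and show that $\Theta(n)$ additional buyers let VCG earn the optimal welfare. Their bound is tight against the optimal revenue when $m$ grows with $n$ fixed. We take the opposite limit, where, in the Fr\'echet case, the welfare overestimates the optimal revenue by a factor $\alpha/(\alpha-1)$.

Our proofs use several earlier ideas. Keeping only the incentive constraints along rays of the type space goes back to Armstrong \cite{Arm}, who integrates by parts against a density. The extreme value condition gives only weak convergence, so we work with finite dilations and need an estimate that is uniform over mechanisms. Our unit-demand bound combines the revenue and utility decomposition of Feldman et al.\ \cite{FGL} with the calibration of sale probabilities of Ehsani et al.\ \cite{EHKS}. Our examples encode the size of a type in its direction, as in \cite{BCKW,HN}, and one of them checks reports with side lotteries, in the spirit of Cr\'emer and McLean \cite{CM}, although our buyers are independent.

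\section{Preliminaries}\label{sec:prelim}

There are $m$ items and $n$ buyers, with i.i.d.\ types $X^1,\dots,X^n$ drawn from a distribution $F$ on $\RR_+^d$. We write $X$ for a generic type, $F_j$ for the $j$-th marginal, and $\|\cdot\|$ for the $\ell_1$ norm. Type $x$ has value $v(x,S)\ge0$ for a bundle $S$, where $v(x,\emptyset)=0$ and, for all $s\ge0$,
\begin{equation}\label{eq:v}
v(sx,S)=s\,v(x,S),\qquad |v(x,S)-v(y,S)|\le\|x-y\|,\qquad \max_S v(x,S)\ge\max_j x_j.
\end{equation}
With $d=m$, this covers \emph{additive} buyers, $v(x,S)=\sum_{j\in S}x_j$, and \emph{unit-demand} buyers, $v(x,S)=\max_{j\in S}x_j$. It covers general valuations by taking one coordinate for each non-empty bundle.

A \emph{mechanism} $\M$ receives reports from a set $\mathcal X$ of types with $F$-measure one, and chooses, possibly at random, disjoint bundles and non-negative payments. Utility is value minus payment. We require Bayesian incentive compatibility and interim individual rationality: if the others are truthful, then for every type in $\mathcal X$ the truthful report maximizes expected utility, and this utility is non-negative. We write $\Rev(\M)$ and $\Wel(\M)$ for the expected revenue and welfare. For $n$ buyers, $\OPT_n$ is the supremum of $\Rev(\M)$, $W_n$ is the expected welfare of an optimal allocation, and $\VCG_n$ is the revenue of the VCG mechanism.

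Let $M_{n,j}=\max_{i\le n}X^i_j$. The marginal $F_j$ satisfies the \emph{extreme value condition} if $(M_{n,j}-b_{n,j})/a_{n,j}$ has a non-degenerate limit law for some $a_{n,j}>0$ and $b_{n,j}$. Up to location and scale, the limit is $\exp(-(1+\gamma_jx)^{-1/\gamma_j})$, and $\gamma_j$ is the \emph{index} of $F_j$. Formulas at index zero are understood by continuity. The type is Fr\'echet of parameter $1/\gamma_j$ if $\gamma_j>0$, Gumbel if $\gamma_j=0$, and reversed Weibull if $\gamma_j<0$.

The distribution $F$ satisfies the \emph{multivariate extreme value condition} if these $d$ normalized maxima also converge jointly. Its index is $\gamma=\max_j\gamma_j$. We always assume $\gamma<1$, so that all means are finite. Given the marginal conditions, the joint one holds for independent coordinates and for Gaussian and Student copulas. It also holds when $X$ is a Pareto variable times an independent, bounded, positive vector with arbitrary distribution. See \cite{dHF,Res} for background.

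\section{Revenue Guarantees in Large Markets}

\subsection{Revenue and Welfare}

Our main result says that, in the Fr\'echet case, the seller has no control over how the welfare is divided.

\begin{theorem}\label{thm:share}
Let $F$ satisfy the multivariate extreme value condition with index $1/\alpha\in(0,1)$, and let $v$ satisfy \eqref{eq:v}. Then
\[
\lim_{n\to\infty}\frac1{W_n}\sup_{\M}\left|\Rev(\M)-\Big(1-\frac1\alpha\Big)\Wel(\M)\right|=0,
\]
where the supremum is over all mechanisms for $n$ buyers.
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:share}, the following holds as $n\to\infty$.
\begin{enumerate}
\item $\OPT_n\sim\VCG_n\sim(1-1/\alpha)W_n$.
\item $\Rev(\M)/\OPT_n-\Wel(\M)/W_n\to0$, uniformly over mechanisms.
\item $W_{\lceil cn\rceil}/W_n\to c^{1/\alpha}$ for every $c>0$. Hence, for every $\varepsilon>0$, we have $\VCG_{\lceil(1+\varepsilon)n\rceil}>\OPT_n$ for all large $n$.
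\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:share}. The idea is to multiply one buyer's type by a factor $s$ close to one. In the tail this is the same as making her types $s^\alpha$ times as frequent, so her expected utility is multiplied by $s^\alpha$. By incentive compatibility, it also changes by about $s-1$ times her expected value. Comparing the two shows that her utility is a $1/\alpha$ share of her value.

\subsection{Fixed Price Guarantees}

A \emph{fixed price policy} posts one price for each item. The buyers arrive in order, and each takes a utility-maximizing set of unsold items, with any fixed rule for ties. A unit-demand buyer takes at most one item. Let $\FP_n$ be the supremum of the revenue over all prices, and let
\[
\apx(F)=\liminf_{n\to\infty}\frac{\FP_n}{\OPT_n},\qquad
\varphi_1(\alpha)=\frac1{\Gamma(2-1/\alpha)}\max_{x>0}x\big(1-e^{-x^{-\alpha}}\big).
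\]
The function $\varphi_1$ is the single-item guarantee of \cite[Theorem 1]{CLPV}. Its minimum over $\alpha>1$ is slightly above $0.712$ and is attained at $\alpha\approx1.656$.

\begin{theorem}\label{thm:fixed}
Let $F$ satisfy the multivariate extreme value condition with index $\gamma<1$.
\begin{enumerate}
\item If $\gamma=1/\alpha>0$ and the buyers are additive, then $\apx(F)=\varphi_1(\alpha)\ge0.712$.
\item If $\gamma=1/\alpha>0$, the buyers are unit-demand and $F$ has a density, then $\apx(F)\ge\Gamma(2-1/\alpha)\varphi_1(\alpha)\ge1-1/e$.
\item If $\gamma\le0$ and the buyers are additive or unit-demand, then $\apx(F)=1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:marginal}
Fix $\alpha>1$. Consider additive buyers, any number of items, and distributions whose marginals satisfy the extreme value condition with largest index $1/\alpha$. For every $\varepsilon>0$, one such distribution has $\OPT_n\ge(1-\varepsilon)W_n$ for all large $n$. The infimum of $\apx(F)$ over these distributions is $(1-1/\alpha)\varphi_1(\alpha)$, which tends to zero as $\alpha\to1$.
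\end{theorem}

The proofs are in Appendices~\ref{app:fixed} and~\ref{app:tight}. We do not know whether Theorem~\ref{thm:fixed}(b) is tight.

Corollary~\ref{cor}(b) applies to other welfare guarantees as well. For independent buyers with fractionally subadditive valuations, some fixed prices obtain half of the optimal welfare \cite{FGL}. Therefore $\apx(F)\ge1/2$ for such buyers under the assumptions of Theorem~\ref{thm:share}. Taking $d=1$ and $v(x,S)=x$ for $S\ne\emptyset$ shows that the Fr\'echet revenue guarantee for identical units in \cite[Corollary 1]{CLPV} holds without its asymptotic regularity assumption.

\section{Competition Complexity Guarantees for Several Items}

In this section the buyers are additive. A \emph{dynamic price policy} may change the item prices before each arrival, as a function of the history. Let $D_n(F)$ be the supremum of the revenue of such policies. The competition complexity at market size $n$ is
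\[
c_n(F)=\inf\{N/n: D_N(F)\ge\OPT_n\}.
\]
It is the revenue analogue of the quantity whose lower limit is studied in \cite{CLPV}. Define
\[
\mu_\gamma=\Gamma(1-\gamma)^{1/\gamma},\qquad \kappa_\gamma=(1-\gamma)^{1/\gamma},\qquad C_\gamma=(1-\gamma)\mu_\gamma,\qquad \overline C_\gamma=C_\gamma/\kappa_\gamma,
\]
so that $\mu_0=e^{\gamma^\star}$ and $\kappa_0=1/e$.

\begin{theorem}\label{thm:cc}
Let the buyers be additive, and let $F$ satisfy the multivariate extreme value condition with index $\gamma<1$.
\begin{enumerate}
\item If $\gamma>0$, then $\lim_n c_n(F)=C_\gamma\le e^{\gamma^\star}\approx1.781$.
\item If $\gamma\le0$, then $C_\gamma\le\liminf_n c_n(F)\le\limsup_n c_n(F)\le\overline C_\gamma\le e^{1+\gamma^\star}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cctight}
For every $\gamma\le0$, the lower bound in Theorem~\ref{thm:cc}(b) is attained with one item. Moreover, for every $c<\overline C_\gamma$, there is a distribution $F$ for three items that satisfies the multivariate extreme value condition with index $\gamma$ and has $\liminf_n c_n(F)\ge c$.
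\end{theorem}

The proofs are in Appendices~\ref{app:cc} and~\ref{app:tight}. Since $\overline C_0=e^{1+\gamma^\star}$, this number is the exact supremum of the limiting competition complexity under the assumptions of Theorem~\ref{thm:cc}.

The difference between the two cases comes from the low coordinates of a winning type. With heavy tails, a coordinate that vanishes after normalization is also negligible in the buyer's utility. With light tails, the limit law still ignores the low coordinates, but they can vary by much more than the gap between the top two buyers. The seller can then use them to verify reports.

\appendix

\section{Revenue and Welfare: Proof of Theorem \ref{thm:share}}\label{app:share}

\subsection{Extreme Value Theory: Technical Preliminaries}

We use two standard results. Let $H_\gamma(x)=(x^\gamma-1)/\gamma$, which is continuous and strictly increasing on $(0,\infty)$. A positive function $a$ is regularly varying with index $\gamma$ if $a(tx)/a(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$. In that case $a(t)=t^{\gamma+o(1)}$.

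\begin{lemma}[{see \cite[Sections 1.1, 1.2, 5.3 and B.1]{dHF}}]\label{lem:uni}
Let $X\ge0$ have a distribution $F$ that satisfies the extreme value condition with index $\gamma<1$. Let $\omega\le\infty$ be its right endpoint, $U(t)=F^{-1}(1-1/t)$, and $M_n$ the maximum of $n$ independent copies of $X$.
\begin{enumerate}
\item There is a function $a$, regularly varying with index $\gamma$, such that $a(t)/U(t)\to\max\{\gamma,0\}$ and, for all $x>0$,
\[
\frac{U(tx)-U(t)}{a(t)}\to H_\gamma(x),\qquad t\,\PP\big(X>U(t)+a(t)H_\gamma(x)\big)\to\frac1x.
\]
Moreover, $(\EE(M_n)-U(n))/a(n)\to H_\gamma(\mu_\gamma)$.
\item $\EE(X^\beta)<\infty$ whenever $\beta>0$ and $\beta\gamma<1$.
\item If $\gamma=1/\alpha>0$, then $\EE(M_n)\sim\Gamma(1-\gamma)U(n)$ and, for all $x>0$,
\[
\PP(M_n\le xU(n))\to e^{-x^{-\alpha}},\qquad \frac n{U(n)}\EE\big(X\one\{X>xU(n)\}\big)\to\frac{x^{1-\alpha}}{1-\gamma}.
\]
\item Let $I(t)=\int_t^\omega(1-F)$ and $f(t)=(1-\gamma)I(t)/(1-F(t))$. As $t\uparrow\omega$, we have $F(t)\to1$ and, for all $x\ge0$,
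\[
T_t(x):=\frac{1-F(t+xf(t))}{1-F(t)}\to(1+\gamma x)_+^{-1/\gamma}.
\]
\end{enumerate}
\end{lemma}

For a distribution on $\RR_+^d$, we write $U_j$ and $a_j$ for the functions of the $j$-th marginal, and $J=\{j:\gamma_j=\gamma\}$.

\begin{lemma}[{see \cite[Section 5.4]{Res}}]\label{lem:multi}
Let $F$ satisfy the multivariate extreme value condition with index $1/\alpha>0$, and let $Z_n=(X_j/U_j(n))_{j\in J}$. There is a measure $\nu$ on $\RR_+^J\setminus\{0\}$, finite outside every neighborhood of the origin, such that $\nu(sA)=s^{-\alpha}\nu(A)$ for all $s>0$ and Borel sets $A$, and $n\EE g(Z_n)\to\int g\,\mathrm d\nu$ for every bounded continuous $g$ that vanishes near the origin.
\end{lemma}

Suppose that $\gamma=1/\alpha\in(0,1)$, and let $\theta_n=\max_{j\in J}U_j(n)=n^{1/\alpha+o(1)}$ and $\bar X=X/\theta_n$. By Lemma~\ref{lem:uni}(b), there is $\beta>\alpha$ such that, for every $j\notin J$,
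\begin{equation}\label{eq:light}
n\EE(\bar X_j^\beta)\to0,\qquad\text{and hence}\qquad \EE(M_{n,j})\le\big(n\EE(X_j^\beta)\big)^{1/\beta}=o(\theta_n).
\end{equation}
At most $m$ buyers receive an item, and $v(x,S)\le\|x\|$. So \eqref{eq:v} gives $\max_j\EE(M_{n,j})\le W_n\le m\sum_j\EE(M_{n,j})$, and therefore $W_n=\Theta(\theta_n)$.

\subsection{Dilating the Types}

The following lemma is the only consequence of the joint condition that we need.

\begin{lemma}\label{lem:scale}
Under the assumptions of Theorem~\ref{thm:share}, fix $s,\delta>0$. Then
\[
n\EE g(s\bar X)-s^\alpha\,n\EE g(\bar X)\to0,
\]
uniformly over all $3$-Lipschitz functions $g:\RR_+^d\to\RR$ that vanish on $\{\|y\|\le\delta\}$.
\end{lemma}

We first derive the theorem and its corollary, and then return to the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:share}]
Fix a mechanism $\M$. Suppose that buyer $i$ reports $z\in\mathcal X$ and the others are truthful. Let $p_i(z)\ge0$ be her expected payment, and let $w_i(x;z)$ be the expected value of her bundle for type $x$. For every $x\in\RR_+^d$, define
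\[
u_i(x)=\max\Big\{0,\ \sup_{z\in\mathcal X}\big(w_i(x;z)-p_i(z)\big)\Big\}.
\]
By \eqref{eq:v}, the function $u_i$ is $1$-Lipschitz and $u_i(0)=0$. For $x\in\mathcal X$, incentive compatibility and individual rationality give $u_i(x)=w_i(x;x)-p_i(x)$. Taking $z=x$ in the definition of $u_i(sx)$ gives $u_i(sx)\ge u_i(x)+(s-1)w_i(x;x)$ for every $s>0$.

We average over the buyers and rescale:
\[
u(y)=\frac1{n\theta_n}\sum_{i=1}^nu_i(\theta_ny),\qquad \bar w=\frac1{n\theta_n}\sum_{i=1}^nw_i(X;X).
\]
Then $u$ is $1$-Lipschitz, $0\le u(y)\le\|y\|$, and almost surely
\begin{equation}\label{eq:ic}
0\le u(\bar X)\le\bar w,\qquad u(s\bar X)\ge u(\bar X)+(s-1)\bar w.
\end{equation}
Let $\Pi=\Wel(\M)-\Rev(\M)$ be the total expected utility. We have $n\EE u(\bar X)=\Pi/\theta_n$ and $n\EE\bar w=\Wel(\M)/\theta_n$. Since at most $m$ buyers receive an item, for every $\delta>0$,
\begin{equation}\label{eq:small}
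n\EE\big(\bar w\,\one\{\|\bar X\|\le4\delta\}\big)\le4m\delta.
\end{equation}

Let $\chi(y)=\min\{1,(\|y\|/\delta-1)_+\}$ and $g=\chi u$, which vanishes on $\{\|y\|\le\delta\}$. For $\|y\|\le\|y'\|$,
\[
|g(y')-g(y)|\le\chi(y')|u(y')-u(y)|+u(y)|\chi(y')-\chi(y)|\le3\|y'-y\|,
\]
because the second term is zero unless $\|y\|\le2\delta$. Thus Lemma~\ref{lem:scale} applies to $g$.

Fix $s\in[1/2,2]$. Then $\chi(s\bar X)=1$ whenever $\|\bar X\|>4\delta$, and $u(\bar X)+(s-1)\bar w\le2\bar w$. By \eqref{eq:ic} and \eqref{eq:small},
\[
n\EE g(s\bar X)\ge n\EE\Big(\chi(s\bar X)\big(u(\bar X)+(s-1)\bar w\big)\Big)\ge\frac{\Pi+(s-1)\Wel(\M)}{\theta_n}-8m\delta.
\]
Also, $n\EE g(\bar X)\le\Pi/\theta_n$. Since $\delta$ is arbitrary, Lemma~\ref{lem:scale} yields
\[
(s^\alpha-1)\Pi\ge(s-1)\Wel(\M)-o(\theta_n),
\]
with an error term that does not depend on $\M$. Hence $\Pi-\frac{s-1}{s^\alpha-1}\Wel(\M)$ is at least $-o(\theta_n)$ for $s>1$, and at most $o(\theta_n)$ for $s<1$. The fraction tends to $1/\alpha$ as $s\to1$, and $\Wel(\M)\le W_n=\Theta(\theta_n)$. We conclude that $\Pi=\Wel(\M)/\alpha+o(W_n)$, uniformly in $\M$.
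\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Every mechanism has welfare at most $W_n$, and VCG attains it. With Theorem~\ref{thm:share}, this gives (a) and then (b). In VCG, the utility of a buyer is her marginal contribution to the optimal welfare. Hence $n(W_n-W_{n-1})=W_n-\VCG_n\sim W_n/\alpha$, so $\log(W_n/W_{n-1})\sim1/(\alpha n)$. Summing between $n$ and $\lceil cn\rceil$ gives the limit in (c), and the last claim follows from (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
It suffices to show that, for any admissible functions $g_n$, every subsequence has a further subsequence along which the difference tends to zero. By the Arzel\`a--Ascoli theorem, we may assume that $g_n\to g$ uniformly on bounded sets. We may also assume that $U_j(n)/\theta_n\to q_j\in[0,1]$ for each $j\in J$. For $z\in\RR_+^J$, let $Qz\in\RR_+^d$ have coordinates $q_jz_j$ for $j\in J$, and zero otherwise. We claim that, for each $t>0$,
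\begin{equation}\label{eq:claim}
n\EE g_n(t\bar X)\to\int g(tQz)\,\mathrm d\nu(z).
\end{equation}
By homogeneity, the integral equals $t^\alpha\int g(Qz)\,\mathrm d\nu(z)$, so the cases $t=s$ and $t=1$ prove the lemma.

Lemma~\ref{lem:uni}(c) and the bound $\|z\|\le d\max_jz_j$ give a constant $C$ such that, for all $r>0$,
\begin{equation}\label{eq:ui}
\limsup_n n\EE\big(\|Z_n\|\one\{\|Z_n\|>r\}\big)\le Cr^{1-\alpha}.
\end{equation}
Similarly, $\int_{\|z\|>r}\|z\|\,\mathrm d\nu=O(r^{1-\alpha})$ by homogeneity. The functions $z\mapsto g_n(tQz)$ vanish for $\|z\|\le\delta/t$, are at most $3t\|z\|$ in absolute value, and converge uniformly on bounded sets. Truncating continuously at a large radius $r$, applying Lemma~\ref{lem:multi}, and letting $r\to\infty$ shows that $n\EE g_n(tQZ_n)$ converges to the integral in \eqref{eq:claim}.

It remains to replace $QZ_n$ by $\bar X$. Let $L_n=\sum_{j\notin J}\bar X_j$, and let $\mathcal E_n$ be the event that $\|Z_n\|+L_n>\delta/t$. By \eqref{eq:light} and \eqref{eq:ui}, we have $n\EE(L_n^\beta)\to0$, $n\PP(\mathcal E_n)=O(1)$ and $n\EE(\|Z_n\|\one_{\mathcal E_n})=O(1)$. Outside $\mathcal E_n$, both $g_n(t\bar X)$ and $g_n(tQZ_n)$ are zero. Moreover, $\|\bar X-QZ_n\|\le\eta_n\|Z_n\|+L_n$ for constants $\eta_n\to0$. H\"older's inequality now gives
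\[
n\EE\big|g_n(t\bar X)-g_n(tQZ_n)\big|\le O(\eta_n)+3t\big(n\EE(L_n^\beta)\big)^{1/\beta}\big(n\PP(\mathcal E_n)\big)^{1-1/\beta}\to0.\qedhere
\]
\end{proof}

\section{Fixed Price Guarantees: Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

For unit-demand buyers we need the following welfare bound, which holds in every finite market.

\begin{lemma}\label{lem:ud}
Let the buyers be unit-demand, and let $F$ have a density and finite means. For all $n,N\ge1$, some fixed prices obtain welfare at least $(1-e^{-n/N})W_N$ from $n$ buyers.
\end{lemma}

\begin{proof}
Let $q_j(k;p)$ be the probability that item $j$ is unsold after $k$ buyers at prices $p$. Ties have probability zero at every $p$, so $q_j(k;p)$ is continuous in $p$ by dominated convergence. Choose $P>0$ with $F_j(P)^n>e^{-n/N}$ for all $j$. Consider the map on $[0,P]^m$ that sends each $p_j$ to the projection of $p_j+e^{-n/N}-q_j(n;p)$ onto $[0,P]$. By Brouwer's theorem it has a fixed point $p$, and no coordinate of $p$ equals $P$. Thus $q_j(n;p)\ge e^{-n/N}$ for all $j$, with equality when $p_j>0$. The revenue is therefore $(1-e^{-n/N})\|p\|$.

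Next we show that $q_j(k;p)\ge e^{-k/N}$ for $1\le k\le n$. Compare the full run with a run in which only a subset of the buyers arrives, in the same order. By induction, every item available in the full run is also available in the second run. Indeed, if a buyer takes an item in the second run that is still available in the full run, she takes it there too.

Let $\mathcal A_1,\dots,\mathcal A_n$ be the events that $j$ is unsold in the runs restricted to the $n$ cyclic intervals of $k$ buyers. Each has probability $q_j(k;p)$, and all of them occur if $j$ is unsold in the full run. Finner's inequality \cite{Fin} states that if events are determined by subsets of independent variables, and each variable lies in exactly $k$ subsets, then $\PP(\bigcap_r\mathcal A_r)\le\prod_r\PP(\mathcal A_r)^{1/k}$. Hence $e^{-n/N}\le q_j(n;p)\le q_j(k;p)^{n/k}$, as required.

Finally, take an optimal matching for $N$ buyers, with ties broken symmetrically. Let $y_j(x)$ be the probability that a given buyer of type $x$ is matched to $j$. Then $\sum_jy_j(x)\le1$, $N\EE y_j(X)\le1$, and $N\sum_j\EE(y_j(X)X_j)=W_N$. It follows that
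\[
\rho:=N\sum_j\EE\big(y_j(X)(X_j-p_j)_+\big)\ge\max\{0,W_N-\|p\|\}.
\]
A buyer of type $x$ who finds the set $S$ unsold has utility at least $\sum_{j\in S}y_j(x)(x_j-p_j)_+$. Her type is independent of $S$, so buyer $k+1$ has expected utility at least $e^{-k/N}\rho/N$. The sum over $0\le k<n$ is at least $(1-e^{-n/N})\rho$. Adding the revenue completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) For additive buyers, $W_n=\sum_j\EE(M_{n,j})$, and the revenue of item $j$ at price $p$ lies between $p\PP(M_{n,j}>p)$ and $p\PP(M_{n,j}\ge p)$. By \eqref{eq:light}, the items outside $J$ contribute $o(\theta_n)$ to both $W_n$ and $\FP_n$.

For $j\in J$, write $p=xU_j(n)$. By Lemma~\ref{lem:uni}(c), the revenue divided by $U_j(n)$ tends to $x(1-e^{-x^{-\alpha}})$. The convergence is uniform for bounded $x$, since the limit law is continuous. For $x>r$, the same ratio is at most $n\EE(X_j\one\{X_j>rU_j(n)\})/U_j(n)$, whose limit is small for large $r$. Hence $\FP_n\sim\Gamma(2-\gamma)\varphi_1(\alpha)\sum_{j\in J}U_j(n)$, while $W_n\sim\Gamma(1-\gamma)\sum_{j\in J}U_j(n)$. Using only the marginal conditions, we have shown that
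\begin{equation}\label{eq:fpw}
\FP_n/W_n\to(1-1/\alpha)\varphi_1(\alpha).
\end{equation}
Part (a) now follows from Corollary~\ref{cor}(a).

(b) Fix $x>0$ and apply Lemma~\ref{lem:ud} with $N=\lceil x^\alpha n\rceil$. By Corollary~\ref{cor}(c), the welfare is at least $(x(1-e^{-x^{-\alpha}})-o(1))W_n$. Corollary~\ref{cor}(b) gives $\apx(F)\ge x(1-e^{-x^{-\alpha}})$. We maximize over $x$, and note that $x=1$ gives $1-1/e$.

(c) By Lemma~\ref{lem:uni}(a), we have $\EE(M_{n,j})\sim U_j(n)$ and $U_j(xn)\sim U_j(n)$ for all $x>0$. Fix $\varepsilon\in(0,1)$ and post $p_j=(1-\varepsilon)U_j(n)$. Then $n\PP(X_j>p_j)\to\infty$. With probability tending to one, every item $j$ has at least $m$ buyers with $X^i_j>p_j$, and then every item is sold. This is clear for additive buyers. For unit-demand buyers, if $j$ were unsold, each of these $m$ buyers would have bought one of the other $m-1$ items. Since $\OPT_n\le W_n\le\sum_j\EE(M_{n,j})$, we get $\apx(F)\ge1-\varepsilon$.
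\end{proof}

\section{Competition Complexity Guarantees: Proof of Theorem \ref{thm:cc}}\label{app:cc}

We start with one item and the notation of Lemma~\ref{lem:uni}. We say that a sequence $z_n$ has \emph{position} $x>0$ if $(z_n-U(n))/a(n)\to H_\gamma(x)$. Thus $\EE(M_n)$ has position $\mu_\gamma$. If $z_n$ has position $x$, then $z_{\lfloor cn\rfloor}$ has position $cx$, because $H_\gamma(c)+c^\gamma H_\gamma(x)=H_\gamma(cx)$. Estimates of the following kind appear in \cite{BH} under von Mises conditions; we include a proof that needs no density.

\begin{lemma}\label{lem:pos}
Under the assumptions of Lemma~\ref{lem:uni}, the expected second highest of $n$ values has position $\kappa_\gamma\mu_\gamma$, and $D_n(F)$ has position $\kappa_\gamma/(1-\gamma)$.
\end{lemma}

\begin{proof}
Let $E_n=\EE(M_n)$. The increments $E_n-E_{n-1}=\int_0^\infty F^{n-1}(1-F)$ are non-increasing, and the expected second highest value is $E_n-n(E_n-E_{n-1})$. The increment $E_n-E_{n-1}$ lies between the slopes $(E_{\lfloor cn\rfloor}-E_n)/(\lfloor cn\rfloor-n)$ for $c>1$ and for $c<1$. Multiplied by $n/a(n)$, such a slope tends to $(H_\gamma(c\mu_\gamma)-H_\gamma(\mu_\gamma))/(c-1)$. Letting $c\to1$ gives $n(E_n-E_{n-1})/a(n)\to\mu_\gamma^\gamma$. The first claim follows from $H_\gamma(\mu_\gamma)-\mu_\gamma^\gamma=H_\gamma(\kappa_\gamma\mu_\gamma)$.

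For the second claim, write $D_n=D_n(F)$, and let $G_n$ be the optimal stopping value for $n$ values. Both sequences start at zero and satisfy
\[
D_{n+1}=D_n+\pi(D_n),\qquad G_{n+1}=G_n+I(G_n),\qquad \pi(t):=\sup_{p\ge t}(p-t)(1-F(p))\le I(t).
\]
They are at most $E_n<\omega$. They increase to $\omega$, because $\pi$ and $I$ are positive and non-increasing below $\omega$.

The functions $T_t$ in Lemma~\ref{lem:uni}(d) and their limit all have integral $1/(1-\gamma)$ over $\RR_+$. So they converge in $L^1$ by Scheff\'e's lemma. They are non-increasing, so they also converge locally uniformly, and $xT_t(x)\le2\int_{x/2}^\infty T_t$. Hence
\[
\sup_{x\ge0}xT_t(x)\to\max_{x\ge0}x(1+\gamma x)_+^{-1/\gamma}=\frac{\kappa_\gamma}{1-\gamma},
\]
which says that $\pi(t)\sim\kappa_\gamma I(t)$ as $t\uparrow\omega$.

Let $\Psi(t)=\int_0^t\mathrm ds/I(s)$. For $0\le z\le I(t)$ we have $F(t)I(t)\le I(t+z)\le I(t)$. Since $F(t)\to1$, the increments of $\Psi(G_n)$ tend to $1$, and those of $\Psi(D_n)$ tend to $\kappa_\gamma$. Thus $G_{\lfloor cn\rfloor}\le D_n\le G_{\lfloor c'n\rfloor}$ for large $n$ whenever $0<c<\kappa_\gamma<c'$. Kennedy and Kertz \cite{KK} prove that $n(1-F(G_n))\to1-\gamma$. By Lemma~\ref{lem:uni}(a), this means that $G_n$ has position $1/(1-\gamma)$, and the claim follows.
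\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
An additive buyer decides on each item separately, and her type is independent of the history. By backward induction, $D_n(F)=\sum_jD_n(F_j)$. Also, VCG runs a second price auction for each item. Let $A_n=\sum_{j\in J}a_j(n)$ and $B_n=\sum_{j=1}^mU_j(n)$. For $j\notin J$, regular variation gives $a_j(n)=o(A_n)$. Summing over the items and using Lemma~\ref{lem:pos}, we obtain, for every $c>0$,
\begin{equation}\label{eq:three}
\frac{W_n-B_n}{A_n}\to H_\gamma(\mu_\gamma),\quad
\frac{\VCG_n-B_n}{A_n}\to H_\gamma(\kappa_\gamma\mu_\gamma),\quad
\frac{D_{\lfloor cn\rfloor}(F)-B_n}{A_n}\to H_\gamma\Big(\frac{c\kappa_\gamma}{1-\gamma}\Big).
\end{equation}
For large $n$, it follows that $D_{\lfloor cn\rfloor}(F)<\VCG_n\le\OPT_n$ if $c<C_\gamma$, and $D_{\lfloor cn\rfloor}(F)>W_n\ge\OPT_n$ if $c>\overline C_\gamma$. As $D_N(F)$ is non-decreasing in $N$, all limit points of $c_n(F)$ lie in $[C_\gamma,\overline C_\gamma]$.

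If $\gamma>0$, then $A_n=\Theta(W_n)$, and Corollary~\ref{cor}(a) gives $\OPT_n=\VCG_n+o(A_n)$. So $D_{\lfloor cn\rfloor}(F)>\OPT_n$ for large $n$ as soon as $c>C_\gamma$, and $c_n(F)\to C_\gamma$. The bound $C_\gamma\le e^{\gamma^\star}$ is \cite[Corollary 2(a)]{CLPV}.

Finally, for $s=-\gamma>0$ we have $\log\overline C_\gamma=\phi(s)/s$, where $\phi(s)=(1+s)\log(1+s)-\log\Gamma(1+s)$. Now $\phi(0)=0$, $\phi'(0)=1+\gamma^\star$, and $\phi''(s)=(1+s)^{-1}-\sum_{i\ge1}(i+s)^{-2}<0$. Therefore $\overline C_\gamma\le e^{1+\gamma^\star}$.
\end{proof}

\section{Tightness: Proofs of Theorems \ref{thm:marginal} and \ref{thm:cctight}}\label{app:tight}

Both examples use the same auction. Fix $h\in(0,1]$ and an integer $K\ge2$. A participant with a number $Y\ge0$ has \emph{level} $\lfloor Y/h\rfloor$, and her \emph{class} $r\in\{0,\dots,K-1\}$ is her level modulo $K$. In the \emph{level auction}, the highest level wins, and ties go to the buyer with the smallest index.

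Given her rivals, let $\tau\ge0$ be the lowest level with which a participant would win. Let $\tau_r$ be the unique level of class $r$ in $\{\tau,\dots,\tau+K-1\}$. A participant of class $r$ wins exactly when $Y\ge h\tau_r$, and we then call $\ell=\tau_r$ the \emph{charged level}. The next lemma shows that, for large $K$, it is usually her own level. The rest of each construction stops buyers from lying about their class.

\begin{lemma}\label{lem:level}
Suppose that there are $N\ge2$ participants with independent exponential numbers of mean one. Let $Y_{(1)}\ge Y_{(2)}$ be the two largest and $\Delta=Y_{(1)}-Y_{(2)}$. Then $\Delta$ is exponential of mean one and independent of $Y_{(2)}$, and
\[
h\ell\ge(Y_{(2)}-h)_+,\qquad 0\le Y_{(1)}-h\ell\le h+\Delta\one\{\Delta>(K-1)h\}.
\]
\end{lemma}

\begin{proof}
The claim on $\Delta$ is the memoryless property. The charged level lies between $\lfloor Y_{(2)}/h\rfloor$ and $\lfloor Y_{(1)}/h\rfloor$, and it is congruent to the latter modulo $K$. If $\Delta\le(K-1)h$, these two levels differ by at most $K-1$, so $\ell=\lfloor Y_{(1)}/h\rfloor$. The inequalities follow.
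\end{proof}

\subsection{Proof of Theorem \ref{thm:marginal}: The Fr\'echet Family}

Let $\gamma=1/\alpha$ and $V(y)=e^{\gamma y}$. Choose $h$, and then $K$, such that
\[
\zeta:=e^{-\gamma h}\big(1-e^{-(1-\gamma)(K-1)h}\big)>1-\varepsilon.
\]
Choose a prime $k\ge\max\{K,e^{\gamma hK}\}$. The items are the $k^2$ points of $\mathbb Z_k^2$. A buyer draws an exponential $Y$ of mean one, with class $r$, and an independent uniform $b\in\mathbb Z_k$. She has value $V(Y)$ for each point of the line $\{(t,rt+b):t\in\mathbb Z_k\}$, and zero for the other items. A given item is on her line with probability $1/k$, independently of $Y$. Thus $\PP(X_j>x)=x^{-\alpha}/k$ for $x\ge1$, and every marginal has index $1/\alpha$.

The mechanism sells each item by a level auction among the buyers whose reported lines contain it. The winner pays $V(h\ell)$.

To check incentives, fix a buyer with number $Y$ and class $r$. The threshold $\tau$ that she faces has the same distribution for every item. Her truthful expected utility is $ku\ge0$, where $u=\EE(V(Y)-V(h\tau_r))_+$ and the expectation is over her rivals. Another report with the same line has the same prices, so it gives at most $ku$. A parallel line contains no item that she values. A report of class $r'\ne r$ and level $\ell'$ has a line that meets hers in exactly one point, so its expected utility is
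\[
\EE\big((V(Y)-kV(h\tau_{r'}))\one\{\ell'\ge\tau\}\big)\le u.
\]
Here we used $kV(h\tau_{r'})\ge e^{\gamma hK}V(h\tau)\ge V(h\tau_r)$. Hence the mechanism is incentive compatible and individually rational.

Fix an item and condition on its set of participants. If there are at least two, Lemma~\ref{lem:level} shows that its expected revenue is at least
\[
e^{-\gamma h}\,\EE V(Y_{(2)})\,\EE\big(e^{\gamma\Delta}\one\{\Delta\le(K-1)h\}\big)=\zeta\,\EE V(Y_{(1)}).
\]
The event of at most one participant contributes $o(1)$ to $W_n$. So $\OPT_n\ge\zeta W_n-o(1)\ge(1-\varepsilon)W_n$ for large $n$. The value of the infimum follows from \eqref{eq:fpw}, from this example, and from the general bound $\OPT_n\le W_n$.\qed

\subsection{Proof of Theorem \ref{thm:cctight}: The Gumbel and Reversed Weibull Families}

Let $V(y)=2+\log(1+y)$ if $\gamma=0$, and $V(y)=2+(e^{\gamma y}-1)/\gamma$ if $\gamma<0$. On $\RR_+$, the function $V$ is concave, $V\ge2$, and $0<V'\le1$. Also, $V'((y-1)_+)\le L\,V'(y)$ for $L=\max\{2,e^{-\gamma}\}$. Let $Y$ be exponential of mean one. Since $(V(y+\log x)-V(y))/V'(y)\to H_\gamma(x)$ as $y\to\infty$, the variable $V(Y)$ satisfies the extreme value condition with index $\gamma$.

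For one item with value $V(Y)$, the virtual value $V(Y)-V'(Y)$ is positive and increasing. By Myerson's theorem \cite{Mye}, $\OPT_n=\VCG_n$ for $n\ge2$. Then \eqref{eq:three} gives $c_n(F)\to C_\gamma$, which is the first claim.

\paragraph{The Distribution.} Given $h$, choose $K$ with $\EE(\Delta\one\{\Delta>(K-1)h\})\le h$, and set $\lambda=K+2$ and $R=\lambda^K$. A buyer is \emph{primary} or \emph{secondary}, each with probability $1/2$, and has type
\[
\big(V(Y),\ R-\lambda^r,\ R-\lambda^{K-1-r}\big)\qquad\text{or}\qquad\big(0,\ R-\xi_2^{1-\gamma},\ R-\xi_3^{1-\gamma}\big),
\]
respectively. Here $r$ is the class of $Y$, and $\xi_2,\xi_3$ are independent and uniform on $(0,1)$. The first marginal has index $\gamma$, with $a_1(n)=V'(\log(n/2))$. Only secondary buyers value items $2$ and $3$ above $R-1$, so these marginals have index $\gamma-1$.

For thresholds that are exceeded with probability $O(1/n)$, two coordinates exceed them together with probability $O(1/n^2)$. By inclusion--exclusion, the normalized maxima converge jointly to independent limits. So $F$ satisfies the multivariate extreme value condition with index $\gamma$, and $A_n=a_1(n)$ in \eqref{eq:three}.

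\paragraph{The Mechanism.} Item $1$ is sold by a level auction among the primary reports, at price $V(h\ell)$. Let $\sigma=hV'(h\ell)\le1$. A winner who reported class $r$ also receives item $2$ with probability $\sigma\lambda^{-r}$, and item $3$ with probability $\sigma\lambda^{-(K-1-r)}$. For each of these items that she receives, she pays her reported value. If item $2$ or $3$ is not allocated in this way, it is sold among the secondary reports by a second price auction with reserve $R-1$.

Fix the reports of all buyers but one. A primary buyer of class $r$ has truthful utility $(V(Y)-V(h\tau_r))_+$, and no report of the same class does better. A secondary report gives her at most zero, because of the reserve. If she wins with a class $r'\ne r$, then $\sigma=hV'(h\tau_{r'})$, and her expected utility is
\[
V(Y)-V(h\tau_{r'})+\sigma\big(2-\lambda^{r-r'}-\lambda^{r'-r}\big)\le V(Y)-V(h\tau_{r'})-K\sigma\le V(Y)-V(h\tau_r).
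\]
The last step uses concavity and $\tau_r-\tau_{r'}\le K$.

A secondary buyer who wins with a primary report pays at least $2$ for item $1$, which is worthless to her. She gains at most $\sigma\le1$ on each other item. Among secondary reports, she cannot affect whether items $2$ and $3$ are auctioned, so the truthful one is best, and it gives non-negative utility. Hence the mechanism is incentive compatible and individually rational.

\paragraph{The Revenue.} Condition on which buyers are primary. The probability that either kind has fewer than $n/3$ buyers is exponentially small, and the conditional expected optimal welfare is always $O(n)$. So this case contributes $o(A_n)$ to $W_n$.

Otherwise, for $j=2,3$, let $P_j\le R$ be the second highest secondary value for item $j$. Averaged over the lottery, the revenue of item $j$ is at least $P_j-\sigma$. The optimal welfare is at most $V(Y_{(1)})+2R$, where the order statistics are those of the primary buyers. By concavity and Lemma~\ref{lem:level}, it exceeds the revenue by at most
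\begin{align*}
&V'(h\ell)\big(Y_{(1)}-h\ell+2h\big)+(R-P_2)+(R-P_3)\\
&\qquad\le L\,V'(Y_{(2)})\big(3h+\Delta\one\{\Delta>(K-1)h\}\big)+(R-P_2)+(R-P_3).
\end{align*}
The second smallest of $N$ independent uniform variables has moment $O(N^{-s})$ of each order $s>0$. This gives $\EE(R-P_j)=O(n^{\gamma-1})=o(A_n)$. The variable $e^{-Y_{(2)}}$ is also such an order statistic, so $\EE V'(Y_{(2)})=O(n^\gamma)$ for $\gamma<0$. For $\gamma=0$, Markov's inequality gives $\PP(Y_{(2)}<\frac12\log n)=O(n^{-1/2})$, so $\EE V'(Y_{(2)})=O(1/\log n)$. In both cases $\EE V'(Y_{(2)})\le L'A_n$ for large $n$, where $L'$ depends only on $\gamma$.

Since $\Delta$ is independent of $Y_{(2)}$, the choice of $K$ yields
\[
\OPT_n\ge W_n-(4LL'h+o(1))A_n.
\]
Given $0<c<\overline C_\gamma$, choose $h$ so small that $H_\gamma(c\kappa_\gamma/(1-\gamma))<H_\gamma(\mu_\gamma)-4LL'h$. By \eqref{eq:three}, we have $D_{\lfloor cn\rfloor}(F)<\OPT_n$ for all large $n$, and therefore $\liminf_n c_n(F)\ge c$.\qed

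\end{document}
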